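# Compressive Learning of Two-layer Perceptrons: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Which tasks can a two-layer network learn after its inputs have passed through a Gaussian random projection? Known answers are sufficient conditions, such as small weights or low-rank data. We give a condition that is both necessary and sufficient, for every data distribution. It applies to networks with $\ell_1$-bounded output weights, unconstrained first layer weights and any bounded activation, under a convex Lipschitz loss. Unbounded activations are covered when the hidden units have bounded second moments. The condition is stated through an explicit pairwise energy of the directions of the hidden weights, which defines their *effective codimension*. A risk achieved from $k$ measurements is also achieved by uncompressed networks of effective codimension at most $k$. Conversely, the risk of any network of effective codimension $\kappa$ is matched from $k$ measurements up to $O(\sqrt{(1+\kappa)/k})$, and this rate is optimal. The proof shows that any distribution on the sphere with effective codimension $\kappa$ can be sampled exactly from the span of $O(1+\kappa)$ Gaussian vectors, on average. This also determines, up to absolute constants, the dimension at which a random subspace meets an arbitrary closed subset of the sphere.**

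***Index Terms*—Random projection, Multi-layer perceptron, Implicit regularisation, Random subspaces**

## I. Introduction

Learning from a few random linear measurements incurs a bias that persists however many training points are available. Kabán [10] asked when a two-layer perceptron can be learned in this way, and bounded the bias by norms of the weights, independently of the number of hidden units. That work left the first layer weights unconstrained, on the grounds that the projection regularises them. It raised two further questions, one about unbounded activations and one about consequences for uncompressed networks.

A sufficient condition does not identify the regulariser, and says nothing about tasks that violate it. Here we identify the regulariser. It depends only on how concentrated the *directions* of the hidden weights are.

Let $\mathcal D$ be any distribution of $(x,y)$ with $x\in\mathbb R^d$, $d\ge2$, and let $\sigma:\mathbb R\to\mathbb R$ be Borel measurable. A *unit*, which we identify with its parameters, is a function

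$$\phi(x)=u\,\sigma(s\,w^Tx+b),\qquad w\in S^{d-1},\quad s\ge0,\quad b\in\mathbb R,\quad |u|\le1,$$

such that $\mathrm E_x\phi(x)^2\le1$. This last requirement is automatic if $|\sigma|\le1$. For an activation such as the ReLU it is a normalisation. We call $w$ the *direction* of the unit. Fix $C_v>0$. A probability distribution $Q$ on units defines the network

$$h_Q(x)=C_v\,\mathrm E_{\phi\sim Q}\,\phi(x), \tag{1}$$

which may have infinite width.

Let $r_1,r_2,\ldots$ be independent vectors with law $\gamma=N(0,I_d)$, and let $V_n$ be the span of the first $n$. The projection matrix $R$ has rows $r_1,\ldots,r_k$. The compressed class $\mathcal H_R$ consists of the networks (1) with finitely many units, all with directions in $V_k$. When $|\sigma|\le1$, these are exactly the functions

$$x\mapsto\sum_i v_i\,\sigma(a_i^TRx+b_i),\qquad \|v\|_1\le C_v,\quad a_i\in\mathbb R^k .$$

The loss $\ell\ge0$ is $L_\ell$-Lipschitz in its first argument, with $\mathrm E\,\ell(0,y)<\infty$. The risk is $\mathcal L(h)=\mathrm E\,\ell(h(x),y)$. We want to determine the best risk available after projection,

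$$\mathcal P(k)=\mathrm E_R\inf_{h\in\mathcal H_R}\mathcal L(h).$$

Throughout, $c,C>0$ are absolute constants that may change between occurrences, and $\omega$ is the uniform distribution on $S^{d-1}$. Near-minimisers are chosen measurably, as the usual selection theorem permits.

## II. Main result

For a probability measure $\nu$ on $S^{d-1}$ and $0\le t<1$, define the energy

$$I_t(\nu)=\iint\frac{1-t^2}{\|w-tw'\|^{d}}\,d\nu(w)\,d\nu(w'). \tag{2}$$

This is the squared $L^2(\omega)$ norm of $\nu$ after blurring by a Poisson kernel. The blur disappears as $t\to1$.

*Definition:* The *effective codimension* $\operatorname{cod}(\nu)$ is the least $\kappa\ge0$ such that $I_t(\nu)\le(1-t)^{-\kappa}$ for all $0\le t<1$. For a distribution $Q$ on units, $\operatorname{cod}(Q)$ is the effective codimension of the law of the direction.

The following facts, checked in Section V, give a sense of scale.

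- We have $\operatorname{cod}(\omega)=0$, and $\operatorname{cod}(\nu)\le d$ always.
- If $\nu$ has density $f$, then $\operatorname{cod}(\nu)\le2\log\int f^2d\omega$.
- The direction of a vector drawn from $N(\theta,I_d)$ has effective codimension at most $2\|\theta\|^2$.
- The uniform law on a great subsphere of codimension $j\ge1$ has no density, yet its effective codimension is at most $j+1$.

Let $\mathcal U(\kappa)=\inf\{\mathcal L(h_Q):\operatorname{cod}(Q)\le\kappa\}$. This quantity refers only to the uncompressed problem.

*Theorem 2.1:* In the setting of Section I, the following hold for every $k\ge1$.

(i) For every $\kappa\ge0$,

$$\mathcal P(k)\le\mathcal U(\kappa)+CL_\ell C_v\sqrt{\frac{1+\kappa}{k}}. \tag{3}$$

(ii) If $\ell$ is convex in its first argument, then

$$\mathcal P(k)\ge\mathcal U(k). \tag{4}$$

(iii) Suppose that $\sigma$ is monotone and $|\sigma|\le1$. If $\hat h_R\in\mathcal H_R$ minimises the error on $N$ i.i.d. examples to within $L_\ell C_v/\sqrt N$, then $\mathrm E\,\mathcal L(\hat h_R)\le\mathcal P(k)+CL_\ell C_v\sqrt{k/N}$.

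Parts (i) and (ii) say that projecting the inputs acts as a constraint on the effective codimension. For bounded activations they need no margin, moment or rank condition on the data, and no continuity of $\sigma$. The lower bound (4) applies to every learner with outputs in $\mathcal H_R$, whatever its sample size. Part (iii) is the usual estimation term, as in [10].

### A. The required target dimension

For a risk level $\alpha$, let

$$k^*(\alpha)=\inf\{k:\mathcal P(k)\le\alpha\},\qquad \kappa^*(\alpha)=\inf\{\kappa:\mathcal U(\kappa)\le\alpha\}.$$

Solving (3) and (4) for $k$ gives the following.

*Corollary 2.2:* For a convex Lipschitz loss, every $\alpha$, and $0<\eta\le L_\ell C_v$,

$$k^*(\alpha)\ge\kappa^*(\alpha),\qquad k^*(\alpha+\eta)\le C\,\frac{L_\ell^2C_v^2}{\eta^2}\,\bigl(1+\kappa^*(\alpha)\bigr).$$

Thus, with a fixed tolerance in the risk, effective codimension determines the target dimension of each individual task up to a constant factor. The next statement shows that the factor $\eta^{-2}$ cannot be improved in general, and that relative entropy could not replace effective codimension in (4).

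*Proposition 2.3:* Take $\sigma=\operatorname{sign}$, $C_v=1$ and the absolute loss.

(i) For $1\le\kappa\le k$ there is a task with $\mathcal U(\kappa)=0$ and $\mathcal P(k)\ge c\sqrt{\kappa/k}$.

(ii) For every $K$ there is a task with $\mathcal P(2)=0$ on which every network of risk at most $1/3$ has a direction law $\nu$ with $\mathrm{KL}(\nu\|\omega)\ge K$.

### B. Sampling from a random subspace

Theorem 2.1 follows from a geometric statement. A *sampler* reads $r_1,r_2,\ldots$ in order, may use independent auxiliary randomness, stops after a finite number $T$ of rows, and outputs vectors in $V_T$. The unread rows are then i.i.d. Gaussian and independent of everything done so far, so samplers can be run in succession.

*Theorem 2.4:*

(a) The law of any random unit vector in $V_k$ has effective codimension at most $k$.

(b) Every probability measure $\nu$ on $S^{d-1}$ has a sampler whose output has law exactly $\nu$, and

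$$\mathrm E\,e^{cT}\le e^{C(1+\operatorname{cod}(\nu))}. \tag{5}$$

(c) Every law $\mu$ of $m$ vectors in $\mathbb R^d$ with $\mathrm{KL}(\mu\|\gamma^m)<\infty$ has a sampler whose output has law exactly $\mu$, and $\mathrm E\,T\le C(m+\mathrm{KL}(\mu\|\gamma^m))$.

Because the sampling is exact, it can be combined with discontinuous losses and arbitrary architectures.

*Corollary 2.5:*

(a) *Arbitrary sets.* Let $A\subseteq S^{d-1}$ be closed and nonempty, and put $\operatorname{cod}(A)=\inf\{\operatorname{cod}(\nu):\nu(A)=1\}$. The least $k$ for which $V_k$ meets $A$ with probability at least $1/2$ satisfies

$$\tfrac12\operatorname{cod}(A)\le k\le C(1+\operatorname{cod}(A)).$$

(b) *Linear classifiers.* Let $\mathcal P_{01}(k)$ be the expected best zero-one error of $\operatorname{sign}(w^Tx+b)$ over unit vectors $w\in V_k$ and $b\in\mathbb R$. Let $\mathcal U_{01}(\kappa)$ be the infimum of the expected error over random pairs $(w,b)$ whose direction law has effective codimension at most $\kappa$. Then

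$$\mathcal U_{01}(k)\le\mathcal P_{01}(k)\le\mathcal U_{01}(ck)+Ce^{-ck}.$$

(c) *Any architecture.* Let $G:\mathbb R^{m\times d}\to[0,1]$ be Borel, for instance the risk of a deep network as a function of its first layer. Let $\pi$ be the law of a matrix with i.i.d. centred Gaussian entries of any positive variance. For every law $\mu$,

$$\mathrm E_R\inf_{A\in\mathbb R^{m\times k}}G(AR)\le\mathrm E_\mu G+C\,\frac{m+\mathrm{KL}(\mu\|\pi)}{k}.$$

(d) *Uncompressed networks.* If $\sigma$ is monotone and $|\sigma|\le1$, the class $\{h_Q:\operatorname{cod}(Q)\le\kappa\}$ has empirical Rademacher complexity at most $CC_v\sqrt{(1+\kappa)/N}$ on any $N$ points of $\mathbb R^d$.

## III. Comparison with previous work

The first bounds for compressed perceptrons depended on the number of hidden units [19]. The result that removed this dependence reads as follows, in expectation and for Gaussian $R$.

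*Theorem 3.1 ([10]):* Let $\sigma$ be $L_\sigma$-Lipschitz with $|\sigma|\le1$, and let $h^*$ be a finite network with weights $(W^*,v^*)$, where $\|v^*\|_1\le C_v$. Then

$$\mathcal P(k)\le\mathcal L(h^*)+L_\ell L_\sigma\|v^*\|_2\|W^*\|_{Fro}\,\mathrm E\|x\|\sqrt{2/k}. \tag{6}$$

Theorem 2.4 recovers (6) up to a constant. Replace each weight $w_i^*$ by a draw from $N(w_i^*,C\|w_i^*\|^2I_d/k)$, with $C$ large. By (5), this draw can be made inside $V_k$ except with probability $Ce^{-ck}$, in which case we use the zero weight. All units use the same rows. Unit $i$ changes by at most $CL_\sigma\|w_i^*\|\mathrm E\|x\|/\sqrt k$ on average, and Cauchy–Schwarz completes the bound. The analysis in [10] also addresses sub-Gaussian matrices, which ours does not.

For linear classifiers, margin conditions go back to [2]. Reeve and Kabán [18] call the expected approximation error after projection the *compressibility function*. They bound it under margin and moment conditions, or under spectral decay, and obtain near-minimax rates over the resulting families of distributions. For the zero-one loss, Corollary 2.5(b) determines this function for every distribution, up to a constant rescaling of $k$ and an exponentially small term. We know of no earlier converse that holds task by task.

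Gordon's theorem [8] gives a sufficient condition for a random subspace to *miss* a set, and the threshold is known sharply for convex cones [1]. The same question arises when networks are trained in random subspaces [7], [12], [13], where the relevant sets are not convex. Corollary 2.5(a) is two-sided and needs no convexity. Training in a random subspace has also been used to obtain PAC-Bayes bounds [14], [16]. Corollary 2.5(c) goes in the opposite direction, from a posterior of small relative entropy to a solution in a random subspace.

Our proof borrows four ideas:

- Neeman's extension [17] of Borell's noise stability theorem [6].
- The greedy rejection sampler of Harsha et al. [9], which we run on dependent candidates.
- The energy method for intersections with planes [15]. Its spectral form on the sphere is close to the analysis of Klartag and Regev [11].
- Maurey's sampling argument, as used in [4].

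The energy method alone yields only an exponentially small probability of success. We remove this loss by generating a favourable subspace one row at a time, so that its cost is logarithmic in its density.

## IV. Proof of Theorem 2.1

We prove Theorem 2.4 along the way. The facts we use about spherical harmonics can be found in [3]. Write $\nu_q$ for the component of $\nu$ in the harmonics of degree $q$. The expansion of the Poisson kernel gives

$$I_t(\nu)=\sum_{q\ge0}t^q\|\nu_q\|_2^2, \tag{7}$$

where $\|\nu_q\|_2$ is the supremum of $\int f\,d\nu$ over harmonics $f$ of degree $q$ with $\|f\|_{L^2(\omega)}=1$.

### A. Part I: The lower bound

For Theorem 2.4(a) we may assume $k\le d$. A harmonic $f$ of degree $q$ restricts to a homogeneous polynomial of degree $q$ on $V_k$. On the unit sphere of $V_k$, these polynomials form a rotation-invariant space of dimension $\binom{k+q-1}{q}$. The reproducing kernel of this space is therefore constant on the diagonal, and the constant is the dimension. Hence every unit vector $w\in V_k$ satisfies

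$$f(w)^2\le\binom{k+q-1}{q}\operatorname*{average}_{V_k\cap S^{d-1}}f^2 .$$

Since $V_k$ is uniformly distributed, the average has expectation $\|f\|_2^2$. So if $w\in V_k$ on an event $H$, the law $\nu$ of $w$ given $H$ satisfies

$$\|\nu_q\|_2^2\le\binom{k+q-1}{q}\Big/\Pr(H). \tag{8}$$

When $\Pr(H)=1$, summing in (7) gives $I_t(\nu)\le(1-t)^{-k}$. This proves Theorem 2.4(a).

Now choose a near-minimiser $h_{Q_R}\in\mathcal H_R$ of the risk for each $R$, and let $Q=\mathrm E_RQ_R$. We have just shown that $\operatorname{cod}(Q)\le k$. Also $h_Q=\mathrm E_Rh_{Q_R}$ in $L^2(\mathcal D)$. For a convex loss, Jensen's inequality gives

$$\mathcal U(k)\le\mathcal L(h_Q)\le\mathrm E_R\mathcal L(h_{Q_R}).$$

This proves Theorem 2.1(ii).

### B. Part II: Sampling a law that has a density

We use the following published result.

*Theorem 4.1 ([17]):* Let $M$ be a positive semidefinite matrix with nonnegative entries and unit diagonal. Let $(X_i)$ be centred jointly Gaussian vectors in $\mathbb R^d$ with $\mathrm E X_iX_j^T=M_{ij}I_d$, and let $(Y_i)\sim N(0,M)$. If $B_i$ are Borel sets with $\gamma(B_i)=\Pr(Y_i\le t_i)$, then

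$$\Pr(X_i\in B_i\text{ for all }i)\le\Pr(Y_i\le t_i\text{ for all }i).$$

Our candidates are the normalised subset sums

$$X_S=|S|^{-1/2}\sum_{i\in S}r_i,$$

indexed by finite nonempty sets $S$. Each has law $\gamma$, and their correlations are nonnegative.

*Lemma 4.2:* For every Borel set $A\subseteq\mathbb R^d$ and every $n\ge0$,

$$\gamma(A)\cdot\Pr\bigl(X_S\notin A\text{ for all }S\subseteq\{1,\ldots,n\}\bigr)\le e^{-n/50}.$$

*Proof:* We may assume $n\ge1$ and $\gamma(A)\ge e^{-n/50}$. Let $g_1,\ldots,g_n$ be independent standard normal variables, and define $t$ by $\Pr(g_1>t)=\gamma(A)$. Then $t\le\sqrt n/5$.

By Theorem 4.1, applied to the complement of $A$, the probability in the lemma is at most the probability that $|S|^{-1/2}\sum_{i\in S}g_i\le t$ for every $S$. Taking $S=\{i:g_i\ge1\}$ shows that, on this event, at most $n/25$ of the $g_i$ are at least 1. Since $\Pr(g_1\ge1)>0.15$, Hoeffding's inequality bounds its probability by $\exp(-2(0.11)^2n)\le e^{-n/50}$. ∎

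*Lemma 4.3:* Let $p$ be a probability density with respect to $\gamma$. There is a sampler whose output $X$ has density $p$, and

$$\mathrm E\bigl[e^{T/200}\,p(X)^{-1/2}\bigr]\le202.$$

*Proof:* List the candidates as $X_1,X_2,\ldots$, so that the first $2^n-1$ are those with $S\subseteq\{1,\ldots,n\}$. Let $U_1,U_2,\ldots$ be independent and uniform on $[0,1]$. We examine the candidates in order and stop at the first one accepted. Call its index $J$.

The acceptance rule is defined recursively, starting from $p_0=p$. Let $b_i$ be the $\gamma$-density of the measure $B\mapsto\Pr(J\ge i,\ X_i\in B)$. If candidate $i$ is reached, accept it when

$$U_i\,b_i(X_i)<p_{i-1}(X_i).$$

Set $p_i=(p_{i-1}-b_i)_+$. The functions $b_i$ and $p_i$ are deterministic. The output on $\{J=i\}$ has density $\min(b_i,p_{i-1})=p_{i-1}-p_i$, and so

$$\int p_i\,d\gamma=\Pr(J>i).$$

Write $\bar p_n=p_{2^n-1}$ and $A_n=\{\bar p_n>0\}$. Suppose that $X_i\in A_n$ for some $i<2^n$. Then $p_i(X_i)>0$, so $p_{i-1}(X_i)>b_i(X_i)$, and candidate $i$ is accepted if it is reached. Thus $T>n$ implies that all of the first $2^n-1$ candidates miss $A_n$. Cauchy–Schwarz and Lemma 4.2 give

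$$\int\sqrt{\bar p_n}\,d\gamma\le\sqrt{\gamma(A_n)\Pr(T>n)}\le e^{-n/100}. \tag{9}$$

It follows that $\bar p_n$ decreases to zero almost everywhere. Hence $T$ is almost surely finite, the output has density $p$, and the output on $\{T>n\}$ has density $\bar p_n$. Since $\bar p_n\le p$, (9) yields

$$\mathrm E\bigl[p(X)^{-1/2}\,\mathbf 1(T>n)\bigr]\le e^{-n/100}.$$

The expectation in the lemma is therefore at most $\sum_{n\ge0}e^{(n+1)/200}e^{-n/100}\le202$. ∎

Now let $\mu$ be a law of $m$ vectors, with density $Z$ relative to $\gamma^m$. Factor $Z$ into successive conditional densities. Apply Lemma 4.3 to each in turn, always starting at the first unread row. The construction is measurable in the previously generated vectors, since densities of kernels have jointly measurable versions.

The output $W$ has law $\mu$. Taking conditional expectations from the last vector back to the first, the total number $T$ of rows satisfies

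$$\mathrm E\bigl[e^{T/200}\,Z(W)^{-1/2}\bigr]\le202^m. \tag{10}$$

Jensen's inequality gives $\mathrm E\,T/200\le m\log202+\tfrac12\mathrm{KL}(\mu\|\gamma^m)$. This proves Theorem 2.4(c).

### C. Part III: Sampling a law of small effective codimension

Such a law may be singular, so Part II does not apply to it directly. However, a small random subspace through the desired point does have a density.

*Lemma 4.4:* Let $\kappa=\operatorname{cod}(\nu)$, and let $m$ be an integer with $2\kappa+3\le m<d$. Draw $w\sim\nu$, and then draw $F$ uniformly among the $m$-dimensional subspaces containing $w$. The law of $F$ has a density $Z$ with respect to the uniform law on $m$-dimensional subspaces, and $\|Z\|_2^2\le2^m$.

*Proof:* Suppose first that $\nu$ has a continuous density $f$. Then $Z(F)$ is the average of $f$ over the unit sphere of $F$. Hence $\|Z\|_2^2=\mathrm Ef(w')f(w'')$, where $w',w''$ are independent uniform unit vectors in a uniformly random $m$-dimensional subspace.

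This pair has a rotation-invariant law. Its inner product $z$ is distributed as one coordinate of a uniform point of $S^{m-1}$. By the Funk–Hecke formula,

$$\|Z\|_2^2=\sum_{q\ge0}\mathrm E[P_q(z)]\,\|\nu_q\|_2^2, \tag{11}$$

where $P_q$ is the Gegenbauer polynomial for $S^{d-1}$, normalised by $P_q(1)=1$.

We claim that $0\le\mathrm EP_q(z)\le\mathrm E|z|^q$. For odd $q$ the expectation vanishes by symmetry. For even $q$ we use Laplace's formula,

$$P_q(z)=\mathrm E_\xi\bigl(z+\mathrm i\sqrt{1-z^2}\,\xi_1\bigr)^q,$$

where $\xi$ is uniform on $S^{d-2}$. Write the first $m-1$ coordinates of $\xi$ as $\beta\xi'$, with $\beta\in[0,1]$ and with $\xi'$ uniform on $S^{m-2}$ and independent of $\beta$. Then $a=(z,\sqrt{1-z^2}\,\xi')$ is uniform on $S^{m-1}$ and independent of $\beta$.

For real $\lambda$, rotation invariance gives $\mathrm E(a_1+\lambda a_2)^q=(1+\lambda^2)^{q/2}\,\mathrm Ez^q$. Both sides are polynomials in $\lambda$, so we may put $\lambda=\mathrm i\beta$. This gives

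$$\mathrm EP_q(z)=\mathrm E\bigl[(1-\beta^2)^{q/2}\bigr]\,\mathrm Ez^q,$$

which proves the claim.

The density of $z$ is $c_m(1-z^2)^{(m-3)/2}$, with $c_m\le\sqrt m/2$. By (7), (11) and the assumption $(m-3)/2\ge\kappa$,

$$\|Z\|_2^2\le\mathrm E\,I_{|z|}(\nu)\le\mathrm E(1-|z|)^{-\kappa}\le2^\kappa\,\mathrm E(1-z^2)^{-\kappa}\le2^\kappa\sqrt m\le2^m .$$

For general $\nu$, apply this to the Poisson averages $\sum_q\rho^q\nu_q$ with $\rho<1$. They are continuous probability densities of effective codimension at most $\kappa$, and they converge weakly to $\nu$ as $\rho\to1$. The corresponding laws of $F$ also converge weakly. So the inequality $|\mathrm E\psi(F)|\le2^{m/2}\|\psi\|_2$ passes to the limit for every continuous $\psi$, and this gives the required density. ∎

To prove Theorem 2.4(b), put $m=\lceil2\operatorname{cod}(\nu)\rceil+3$. If $m\ge d$, read $d$ rows. They span $\mathbb R^d$, and we can draw from $\nu$ directly.

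Otherwise take $Z$ from Lemma 4.4, and regard it as a function of the span of $m$ vectors. It is then a probability density relative to $\gamma^m$. Generate $W$ with this density as in Part II. Its span has the law of $F$ and lies in $V_T$. Finally, draw $w$ from its conditional law given $F$. Then $w\in V_T$, and $w$ has law exactly $\nu$.

We have $\mathrm EZ(W)=\|Z\|_2^2\le2^m$. Cauchy–Schwarz and (10) therefore give

$$\mathrm E\,e^{T/400}\le202^{m/2}\bigl(\mathrm E[Z(W)^{1/2}]\bigr)^{1/2}\le202^{m/2}\,2^{m/4}.$$

Since $m\le4(1+\operatorname{cod}(\nu))$, this proves (5).

### D. Part IV: The upper bounds on the risk

Let $\operatorname{cod}(Q)\le\kappa$. To sample a unit from $Q$, sample its direction by Theorem 2.4(b), and then draw its other parameters from their conditional law. Repeat this $n=\lfloor c_0k/(1+\kappa)\rfloor$ times on successive rows, obtaining i.i.d. units $\phi_1,\ldots,\phi_n$.

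For a small enough absolute constant $c_0$, (5) and Markov's inequality show that more than $k$ rows are used with probability at most $e^{-ck}$. In that case set $h=0$. Otherwise set $h=(C_v/n)\sum_i\phi_i$. Either way $h\in\mathcal H_R$. Every unit has second moment at most 1, so for $n\ge1$,

$$\mathrm E\,|h(x)-h_Q(x)|\le C_v\bigl(n^{-1/2}+e^{-ck}\bigr)\le CC_v\sqrt{(1+\kappa)/k}.$$

If $n=0$, the final bound holds with $h=0$. The Lipschitz property of the loss now gives (3).

For part (iii), fix $x_1,\ldots,x_N$, let $\varepsilon_1,\ldots,\varepsilon_N$ be independent random signs, and put

$$\Delta_j=\sup_\phi\Bigl|\frac1N\sum_{i=1}^N\varepsilon_i\phi(x_i)\Bigr|,$$

where the supremum is over units with direction in $V_j$. Affine functions of $j$ variables, composed with a fixed monotone function, form a VC-subgraph class of index at most $j+3$ [20, Lemmas 2.6.15 and 2.6.18]. The standard entropy and chaining bounds for such classes [20, Sections 2.6 and 2.14] give

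$$\mathrm E_\varepsilon\Delta_j^2\le Cj/N. \tag{12}$$

By symmetrisation and contraction, the expected excess of $\mathcal L(\hat h_R)$ over the best risk in $\mathcal H_R$ is at most $2L_\ell C_v\,\mathrm E\Delta_k+L_\ell C_v/\sqrt N$. Together with (12), this finishes the proof of Theorem 2.1. ∎

## V. Proofs of the remaining statements

### A. Examples of effective codimension

The value $\operatorname{cod}(\omega)=0$ follows from (7), and $\operatorname{cod}(\nu)\le d$ follows from Theorem 2.4(a) with $k=d$. A fixed subspace of codimension $j$ meets $V_{j+1}$ in a line that is uniformly distributed within that subspace. Theorem 2.4(a) then gives the bound $j+1$.

Suppose that $\nu$ has density $f$, and let $D=\log\int f^2d\omega$. Beckner's inequality [5] states that $\|\sum_q\rho^qf_q\|_2\le\|f\|_{1+\rho^2}$ for $0\le\rho\le1$. Jensen's inequality gives $\int f^{1+t}d\omega\le e^{tD}$. Taking $\rho=\sqrt t$,

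$$I_t(\nu)\le\|f\|_{1+t}^2\le e^{2tD}\le(1-t)^{-2D}.$$

The density of $N(\theta,I_d)$ relative to $\gamma$ has second moment $e^{\|\theta\|^2}$. Passing to directions cannot increase this moment, which gives the bound $2\|\theta\|^2$.

### B. Proof of Proposition 2.3

(i) Let $d=2k$ and $\|\theta\|^2=\kappa/2$. Let $Q$ be the law of the unit $\operatorname{sign}((\theta+g)^Tx)$, where $g\sim\gamma$. Take $x$ uniform on the sphere and

$$y=h_Q(x)=2\Phi(\theta^Tx)-1,$$

with $\Phi$ the standard normal distribution function. Then $\mathcal U(\kappa)=0$.

Let $x'$ be the reflection of $x$ in $V_k$. It has the same law and the same projection as $x$. Hence $\mathcal P(k)\ge\frac12\mathrm E|h_Q(x)-h_Q(x')|$.

The variable $B=\theta^T(x-x')/2$ satisfies $\mathrm EB^2=\kappa/(8k)$ and $\mathrm EB^4\le12(\mathrm EB^2)^2$. By the Paley–Zygmund inequality, $B^2\ge\kappa/(16k)$ with probability at least $1/48$. By Chebyshev's inequality, $|\theta^Tx|$ and $|\theta^Tx'|$ are both at most 10 except with probability $1/200$. Since $\Phi'$ is bounded below on $[-10,10]$, the claim follows.

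(ii) In the plane, take three equally likely points: $(1,0)$ and $(-1,0)$ with label $-1$, and $(0,\tau)$ with label $+1$. They are linearly separable, so $\mathcal P(2)=0$.

If a direction has $|w_1|>\tau$, the third point projects between the other two, and every unit with that direction has risk at least $2/3$. Here the risk equals $1-\mathrm E[yh_Q(x)]$, which is affine in $Q$. So risk at most $1/3$ forces $\nu(|w_1|\le\tau)\ge1/2$. This set has $\omega$-measure at most $\tau$, whence

$$\mathrm{KL}(\nu\|\omega)\ge\tfrac12\log(1/\tau)-\log2 .$$

It remains to take $\tau$ small. ∎

### C. Proof of Corollary 2.5

(a) The upper bound follows from (5) and Markov's inequality. For the lower bound, select a point of $A\cap V_k$ on the event $H$ that one exists. Let $\nu$ be its law given $H$. By (8) and $\|\nu_0\|_2=1$,

$$I_t(\nu)\le2(1-t)^{-k}-1\le(1-t)^{-2k}.$$

(b) For the first inequality, apply Theorem 2.4(a) to a near-optimal compressed classifier. For the second, sample $(w,b)$ by Theorem 2.4(b). If the effective codimension is at most $ck$ with $c$ small enough, then $\Pr(T>k)\le Ce^{-ck}$.

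(c) Rescale so that $\pi=\gamma^m$, and sample $W\sim\mu$ by Theorem 2.4(c). On $\{T\le k\}$ we have $W=AR$ for some $A$. The complementary event has probability at most $\mathrm E\,T/k$.

(d) By (5), there is an integer $k_0\le C(1+\kappa)$ such that the sampler of every admissible $Q$ has $\Pr(T=j)\le e^{-cj}$ for all $j>k_0$. Fix the signs and $Q$. The sampled unit has law $Q$ and direction in $V_T$, so by Cauchy–Schwarz,

$$\frac1{C_vN}\sum_i\varepsilon_ih_Q(x_i)\le\mathrm E\Delta_T\le\mathrm E_r\Delta_{k_0}+\sum_{j>k_0}e^{-cj/2}\bigl(\mathrm E_r\Delta_j^2\bigr)^{1/2},$$

where $\mathrm E_r$ averages over the rows. The right side does not depend on $Q$. Take the supremum over $Q$, average over the signs, and apply (12). ∎

## VI. Conclusions and outlook

For two-layer networks with $\ell_1$-bounded output weights and a convex Lipschitz loss, Gaussian random projection acts as a constraint on the effective codimension of the hidden weights. This holds for every data distribution, and for unbounded activations once the units are normalised. For bounded monotone activations, the same quantity also controls the generalisation of uncompressed networks, even when the law of the weights has no density.

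Three questions remain. Our argument needs a uniformly random row space, so discrete and structured projections will require an approximate form of Theorem 2.4. The sampler examines exponentially many candidates, so it gives no efficient training algorithm. Finally, for a prescribed deep architecture we have proved only the sufficient condition in Corollary 2.5(c), and a matching converse is open.
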